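# Removing the Negative Signs from Affine Heaviside Composite Optimization Problems: An Exact Reformulation of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the negative coefficients of an affine Heaviside composite optimization problem (A-HSCOP) can be removed without changing the problem, and at what cost. Upper semicontinuity of the objective and closedness of the feasible set are clearly necessary. We show that they suffice for a reformulation of quadratic size in the original variables. The construction replaces the constant tolerance in the $\varepsilon$-approximation of Zheng, Liu, Wang and Pang by tolerances proportional to the inner functions themselves. With $m$ Heaviside terms, the objective becomes a minimum of $m+1$ nonnegative combinations, and each constraint becomes $m+1$ constraints. On an arbitrary A-HSCOP, the construction errs only near points where semicontinuity or closedness actually fails. We prove that the quadratic size is optimal up to logarithmic factors, and that no reformulation of polynomial size has $o(m)$ constraints in general. The construction also gives a polynomial-size version of the finiteness theorem for compact semialgebraic sets.

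## 1 Introduction

We study maximization problems whose objective and constraints are weighted counts of satisfied piecewise affine inequalities. Each inequality enters through the closed Heaviside function $H\triangleq\mathbf 1_{[0,\infty)}$. When the weights are nonnegative, the objective is upper semicontinuous (u.s.c.) and the feasible set is closed. This is the setting of the stationarity theory in [4] and of the progressive integer programming method in [5]. Weights of both signs arise from precision constraints, tie-breaking rules and inclusion–exclusion. They are treated by lifting in [7], and by semicontinuous approximation in [8] and [13].

Zheng, Liu, Wang and Pang [13] replace each negatively weighted term $H(\phi)$ by $\mathbf 1_{(-\varepsilon,\infty)}(\phi)$. They recover local maximizers of the original problem under a local sign-invariance (LSI) condition. They also observe that a modeler can enforce semicontinuity by matching open and closed Heaviside functions to the signs of the weights, but that the model then ceases to be faithful. Mixed signs, however, do not always destroy semicontinuity, since the jumps of different terms may cancel. This suggests a question that does not seem to have been asked. *If a mixed-signed model happens to be semicontinuous, can it be rewritten exactly with nonnegative weights, and how much larger must it become?*

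Earlier work outside optimization points to an exponential cost. The finiteness theorem of real algebraic geometry states that a closed semialgebraic set can be described by weak inequalities without negations [2, Theorem 2.7.2]; see [11] for an effective version. Its standard proof applies the Łojasiewicz inequality to each conjunction of a disjunctive normal form, and one Heaviside constraint may need exponentially many conjunctions. The economical compact replacements of Gabrielov and Vorobjov [6] preserve topological invariants but change the set. In the Boolean analogue, removing the negations from a circuit for a monotone function can require exponential size [12].

We show that for Heaviside models the cost is quadratic. From the finiteness theorem we borrow the idea of comparing small function values with large ones. What is new is that $m+1$ such comparisons serve all sign patterns at once, and that this economy is essentially the best possible. The way negated tests are replaced by unnegated ones on a restricted set is reminiscent of Berkowitz's treatment of slice functions [1].

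### 1.1 Problem formulation and a sketch of the results

A *Heaviside sum* is a function $\psi_0+\sum_{j=1}^m\psi_jH(\phi_j(x))$ whose inner functions have the form used in [13]:

$$
\phi_j(x)=\max_{1\le k\le K_j}f_{jk}(x)+\min_{1\le \ell\le L_j}\hat f_{j\ell}(x),\qquad f_{jk},\ \hat f_{j\ell}\ \text{affine}. \tag{1}
$$

Its *size* is the number of affine pieces, $s=\sum_j(K_j+L_j)$. The sum is *positive* if $\psi_1,\dots,\psi_m\ge0$. Since $-\mathbf 1_{(0,\infty)}(\phi)=H(-\phi)-1$, positive sums include all the sign-matched models mentioned above.

Listing all inner functions together, we write the A-HSCOP as

$$
\begin{array}{ll}
\underset{x\in P}{\textbf{maximize}} & c(x)+h_0(x)\\[2pt]
\textbf{subject to} & A_{i\bullet}x+h_i(x)\ge\eta_i,\quad i=1,\dots,I,
\end{array}
\qquad h_i\triangleq\sum_{j=1}^m\psi_{ij}H(\phi_j). \tag{2}
$$

Here $P\subset\mathbb R^n$ is a polytope, $c$ is continuous, and the $\psi_{ij}$ have arbitrary signs. Let $X$ be the feasible set, and put

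$$
\mathcal E\triangleq\{(x,t): x\in X,\ t\le h_0(x)\},\qquad
\Delta\triangleq\{x:(x,t)\in\operatorname{cl}\mathcal E\setminus\mathcal E\ \text{for some } t\}.
$$

The *defect set* $\Delta$ is empty exactly when $X$ is closed and $h_0$ is u.s.c. on $X$. Our results are as follows.

- **Reformulation.** We build from (2) a problem whose Heaviside terms all have nonnegative weights. It agrees with (2) away from $\Delta$, and everywhere if $\Delta=\emptyset$. Each $h_i$ is replaced by $m+1$ positive sums of total size $O(s^2)$. A constraint with $A_{i\bullet}\ne0$ also receives a continuous piecewise affine term. See Theorem 3.

- **Lower bounds.** Size $\Omega(s^2/\log^4 s)$ is unavoidable. Polynomial size requires a number of constraints proportional to $m$, and a bounded number of constraints requires size $2^{\Omega(\sqrt s)}$. See Theorem 7.

- **Extension.** Negations can be removed at polynomial cost from any Boolean formula that defines a compact semialgebraic set. See Theorem 9.

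Sections 2, 3 and 4 present these three results in turn, and Section 5 gives a summary.

## 2 The Exact Semicontinuous Equivalent: Relative Tolerances

Add the constant function $\phi_0\equiv-1$ to the list. Write $y_j\triangleq-\phi_j$ and $z_j\triangleq H(\phi_j)$ for $j=0,\dots,m$, and call $z(x)=(z_1(x),\dots,z_m(x))$ the *pattern* of $x$. Fix $\kappa\in(0,\frac12)$. For $r=0,\dots,m$ and $j=1,\dots,m$, define

$$
\alpha_{rj}\triangleq H\big(\phi_j-\tfrac12\phi_r\big),\qquad
\beta_{rj}\triangleq H(\kappa\phi_r-\phi_j),\qquad
e_r\triangleq(m+1)z_r+\sum_{j=1}^m(\alpha_{rj}+\beta_{rj}-1). \tag{3}
$$

Thus $\alpha_{rj}$ tests $y_j\le y_r/2$, and $\beta_{rj}$ tests $y_j\ge\kappa y_r$. In particular, $1-\beta_{rj}$ is the function $\mathbf 1_{(-\varepsilon,\infty)}(\phi_j)$ of [13] with the variable tolerance $\varepsilon=\kappa y_r(x)$. The vector $\alpha_r=(\alpha_{rj})_j$ is the pattern obtained by ignoring violations that are small relative to $y_r$. The function $e_r$ detects when this rounding is ambiguous.

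With $W_i\triangleq\sum_j|\psi_{ij}|$, let

$$
g_{ir}\triangleq\sum_{j=1}^m\psi_{ij}\alpha_{rj}+W_ie_r,\qquad
\rho_r\triangleq\sum_{j=1}^m\max\{0,\min(y_j,\,y_r-y_j)\}. \tag{4}
$$

The coefficients of $\alpha_{rj}$, $\beta_{rj}$ and $z_r$ in $g_{ir}$ are $\psi_{ij}+W_i$, $W_i$ and $(m+1)W_i$. Hence $g_{ir}$ is a positive sum. The inner functions of $\alpha_{rj}$ and $\beta_{rj}$ have the form (1) with $K_jL_r+L_jK_r$ pieces, so $g_{i0},\dots,g_{im}$ have total size $O(s^2)$. If the $\phi_j$ are affine, so are the new inner functions.

Let $\omega_i\triangleq\max_PA_{i\bullet}x-\min_PA_{i\bullet}x$. The reformulated problem is

$$
\begin{array}{ll}
\underset{x\in P}{\textbf{maximize}} & c(x)+h_0^\kappa(x),\qquad h_0^\kappa\triangleq\displaystyle\min_{0\le r\le m}g_{0r},\\[4pt]
\textbf{subject to} & A_{i\bullet}x+\kappa^{-1}\omega_i\rho_r(x)+g_{ir}(x)\ge\eta_i,\quad 1\le i\le I,\ \ 0\le r\le m.
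\end{array} \tag{5}
$$

We denote its feasible set by $X^\kappa$. The first lemma collects the elementary properties of the construction.

**Lemma 1.** Let $x\in P$.

**(i)** The value $e_r(x)$ is a nonnegative integer. It is zero if and only if $y_r(x)>0$ and none of $y_1(x),\dots,y_m(x)$ lies in $[\kappa y_r(x),\,y_r(x)/2]$.

**(ii)** If $e_r(x)>0$, then $g_{ir}(x)\ge h_i(x)$ for all $i$.

**(iii)** If $y_r(x)$ is the smallest positive number among $y_0(x),\dots,y_m(x)$, then $\rho_r(x)=0$ and $g_{ir}(x)=h_i(x)$ for all $i$.

*Proof.* If $y_r\le0$, then $e_r\ge(m+1)-m=1$. If $y_r>0$, then $\alpha_{rj}+\beta_{rj}-1$ is the indicator of $y_j\in[\kappa y_r,y_r/2]$. This proves (i). Part (ii) follows from $\sum_j\psi_{ij}(z_j-\alpha_{rj})\le W_i$. In (iii), each $y_j$ is either nonpositive or at least $y_r$. Hence $e_r=\rho_r=0$ and $\alpha_r=z$. ∎

An index $r$ as in (iii) always exists, because $y_0=1$. It remains to control the other indices with $e_r(x)=0$. We will show that for these, the rounded pattern is the true pattern of a nearby limit of feasible points.

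A *cell* is a nonempty set consisting of the points of $X$ that have a prescribed pattern and at which prescribed pieces attain the maximum and the minimum in each $\phi_j$. There are finitely many cells, and they cover $X$. A cell $C$ is defined by weak and strict linear inequalities. Its closure $\overline C$ is the polytope obtained by weakening the strict ones, and every $\phi_j$ is affine on $\overline C$.

Choose $\gamma\in(0,1]$ no larger than any positive value taken by a function $y_j$ at a vertex of one of these polytopes. Choose $M\ge1$ with $|\phi_j|\le M$ on $P$ for all $j$, and set

$$
\bar\kappa\triangleq\frac{\gamma}{4mM}.
$$

Suppose that $P$, the $\phi_j$ and the constraints have integer data bounded in absolute value by $U$. Each vertex then solves a nonsingular integer system whose matrix has entries bounded by $2U$. By Cramer's rule we may take $\gamma=(2nU)^{-n}$. So a valid $\bar\kappa$ of polynomial bit length is available without enumerating the cells.

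**Lemma 2.** Let $\kappa\le\bar\kappa$, $x\in X$ and $e_r(x)=0$. Then $x=(1-\lambda)x'+\lambda x''$ for some $x',x''\in P$ and $\lambda\ge0$ such that

$$
\lambda\le\min\Big\{\frac{\rho_r(x)}{\gamma},\ \frac{\kappa}{4\bar\kappa}\Big\},\qquad
z(x')=\alpha_r(x),\qquad (x',h_0(x))\in\operatorname{cl}\mathcal E .
$$

*Proof.* Let $C$ be a cell containing $x$. Put

$$
Z\triangleq\{j\ge1:0<y_j(x)<\kappa y_r(x)\},\qquad \sigma\triangleq\sum_{j\in Z}y_j .
$$

Each $y_j$ with $j\in Z$ is affine and nonnegative on $\overline C$. Hence at a vertex of $\overline C$, either $\sigma=0$ or $\sigma\ge\gamma$. Also $\sigma(x)\le\rho_r(x)$ and $\sigma(x)\le m\kappa y_r(x)$.

Write $x$ as a convex combination of the vertices, and let $\lambda$ be the total weight of those with $\sigma>0$. Then

$$
\lambda\le\frac{\sigma(x)}{\gamma}\le\frac{\kappa}{\bar\kappa}\cdot\frac{y_r(x)}{4M}\le\frac{\kappa}{4\bar\kappa}<1. \tag{6}
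$$

Grouping the vertices gives $x=(1-\lambda)x'+\lambda x''$ with $x',x''\in\overline C$ and $\sigma(x')=0$. If $\lambda=0$, we take $x'=x''=x$.

By Lemma 1(i), each $j\ge1$ falls into one of three cases.

- If $y_j(x)\le0$, then $y_j\le0$ on $\overline C$, so $z_j(x')=1$.
- If $j\in Z$, then $y_j(x')=0$, so $z_j(x')=1$.
- If $y_j(x)>y_r(x)/2$, then (6) gives $|y_j(x)-y_j(x')|\le2M\lambda\le y_r(x)/2$, so $z_j(x')=0$.

Thus $z(x')=\alpha_r(x)$. Finally, $C\times\{h_0(x)\}\subseteq\mathcal E$ and $x'\in\overline C$. ∎

**Theorem 3.** The following statements hold.

**(A)** For every $\kappa\in(0,\frac12)$, the set $X^\kappa$ is a closed subset of $X$, and $h_0^\kappa$ is a u.s.c. minorant of $h_0$. Each $x\in X$ satisfies $x\in X^\kappa$ and $h_0^\kappa(x)=h_0(x)$ for all sufficiently small $\kappa$.

**(B)** Let $\kappa\le\bar\kappa$. If $x\in X$ and $\operatorname{dist}(x,\Delta)>\dfrac{\kappa}{4\bar\kappa}\operatorname{diam}P$, then $x\in X^\kappa$ and $h_0^\kappa(x)=h_0(x)$.

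**(C)** Let $\kappa\le\bar\kappa$. Problems (2) and (5) have the same feasible set, and the same objective on it, if and only if $X$ is closed and $h_0$ is u.s.c. on $X$.

*Proof.* (A) Positive sums are u.s.c. and $\rho_r$ is continuous. Hence $X^\kappa$ is closed and $h_0^\kappa$ is u.s.c. Lemma 1(iii) gives $X^\kappa\subseteq X$ and $h_0^\kappa\le h_0$.

Now fix $x\in X$, and let $\kappa$ be smaller than every ratio of two positive values among $y_0(x),\dots,y_m(x)$. Then $e_r(x)=0$ implies $\alpha_r(x)=z(x)$. Together with Lemma 1(ii), this gives $g_{ir}(x)\ge h_i(x)$ for all $i$ and $r$, which proves the last assertion.

(B) We must verify, for every $r$, that $g_{0r}(x)\ge h_0(x)$ and that the constraints of (5) with index $r$ hold. If $e_r(x)>0$, this follows from Lemma 1(ii) and $\rho_r\ge0$.

If $e_r(x)=0$, take $x'$ and $\lambda$ from Lemma 2. Since $\|x-x'\|\le\lambda\operatorname{diam}P$, we have $x'\notin\Delta$. Therefore $(x',h_0(x))\in\mathcal E$; that is, $x'\in X$ and $h_0(x')\ge h_0(x)$. Moreover $g_{ir}(x)=h_i(x')$ for all $i$, so $g_{0r}(x)\ge h_0(x)$. For $i\ge1$, the bound $\lambda\le\rho_r(x)/\gamma\le\rho_r(x)/\kappa$ yields

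$$
A_{i\bullet}x+\kappa^{-1}\omega_i\rho_r(x)+g_{ir}(x)\ \ge\ A_{i\bullet}x+\lambda\omega_i+h_i(x')\ \ge\ A_{i\bullet}x'+h_i(x')\ \ge\ \eta_i .
$$

(C) Necessity follows from (A). Sufficiency follows from (A) and (B), because $\operatorname{dist}(x,\emptyset)=\infty$. ∎

Taking $I=0$ gives the following representation.

**Corollary 4.** A Heaviside sum with $m$ terms and size $s$ is u.s.c. on a polytope if and only if it equals there the minimum of $m+1$ positive sums. These sums can be chosen of total size $O(s^2)$.

The continuous term in (5) vanishes when $A_{i\bullet}=0$, as in the precision constraints of [13]. By Corollary 4, it is also unnecessary when $h_i$ is itself u.s.c. on $P$. In these cases, after one variable $t\le g_{0r}(x)$ is introduced for the minimum, (5) is again an A-HSCOP and all its weights are nonnegative.

Theorem 3 also identifies where local equivalence is possible. If $\bar x\notin\operatorname{cl}\Delta$, then (2) and (5) coincide near $\bar x$ for all small $\kappa$, so they have the same local maximizers there. If $\bar x\in\operatorname{cl}\Delta$, no problem with a closed feasible set and a u.s.c. objective can coincide with (2) near $\bar x$. The LSI condition of [13] makes every negatively weighted term constant near $\bar x$, and so implies $\bar x\notin\operatorname{cl}\Delta$. The converse is false.

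**Example.** Maximize $x_1+x_2$ on $[-1,1]^2$ subject to

$$
H(x_1)+H(x_2)-H(\min(x_1,x_2))\ge1 .
$$

The feasible set is closed and L-shaped, and $(1,1)$ is the only local maximizer. For $0<\varepsilon<1$, the $\varepsilon$-approximation deletes the strip $x_1\ge0$, $-\varepsilon<x_2<0$. This creates the spurious local maximizer $(1,-\varepsilon)$, whose limit $(1,0)$ violates LSI. Problem (5) is identical to the original for every $\kappa\le\bar\kappa$.

## 3 The Cost of Exactness: Lower Bounds

Let $h$ be a u.s.c. Heaviside sum on the cube $P=[-1,1]^n$. A *positive description* of $h$ is a system

$$
\ell_r(x)+a_rt+g_r(x,t)\ge0,\qquad r=1,\dots,R, \tag{7}
$$

whose solution set in $P\times\mathbb R$ is $\{(x,t):t\le h(x)\}$. Here each $\ell_r$ is linear and each $g_r$ is a positive sum with arbitrary real data. The size $s'$ of the description is the sum of the sizes of the $g_r$. Corollary 4 gives $R=m+1$ and $s'=O(s^2)$. This section shows that neither bound can be substantially improved.

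### 3.1 A chain argument

Fix an integer $B\ge1$. Let $S\subset\mathbb R^d$ be a closed cone containing the origin, not necessarily convex. We call $S$ *$(\pi_0,\pi)$-hard* if some probability measure $\mu$ on $\mathbb R^d$ has the following two properties:

- $\mu(S)\le\pi_0$;
- $\mu^{\otimes j}(O)\le\pi$ whenever $1\le j\le B$ and $O\subset(\mathbb R^d)^j$ is open, convex and disjoint from $S^j$.

We consider the u.s.c. function

$$
h_S(x^1,\dots,x^B)\triangleq\sum_{b=1}^B\mathbf 1_S(x^b).
$$

The idea is to move the blocks out of $S$ one at a time, each on a much finer scale than the last. A small positive majorant of $h_S$ can be tight at only one point of such a chain.

**Lemma 5.** Let $S$ be $(\pi_0,\pi)$-hard. Suppose that $h_S=\min_{1\le r\le R}g_r$ on an open cube $V$ centered at the origin, where the $g_r$ are positive sums of total size $s'$. If $B(\pi_0+s'\pi)<1$, then $R\ge B+1$ and $s'\ge B(B+1)/2$.

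*Proof.* A term $H(\max_kf_k+\min_\ell\hat f_\ell)$ vanishes exactly on the union, over $\ell$, of the open polyhedra $\{f_k+\hat f_\ell<0\text{ for all }k\}$. We call these polyhedra its *holes*. The sums $g_r$ have at most $s'$ holes altogether.

Draw $v^1,\dots,v^B$ independently from $\mu$. For $\delta>0$, put

$$
x^{(j)}\triangleq(\delta v^1,\delta^2v^2,\dots,\delta^jv^j,0,\dots,0),\qquad j=0,\dots,B .
$$

For an affine function $f$, the polynomial $\delta\mapsto f(x^{(j)})$ is the truncation of $\delta\mapsto f(x^{(B)})$ to degree $j$. Hence, for each draw and all sufficiently small $\delta$:

**(a)** $2x^{(B)}\in V$, and for each affine function $f$ defining a hole and each $j$, the value $f(x^{(j)})$ is zero or has the sign of $f(x^{(B)})$.

Fix $\delta$ so small that (a) fails with probability less than $1-B(\pi_0+s'\pi)$.

For a hole $O$ and $j<B$, let $O_j\triangleq\{u\in(\mathbb R^d)^{B-j}:x^{(j)}+(0,u)\in O\}$. This open convex set depends only on $v^1,\dots,v^j$. Blockwise positive scaling preserves $S^{B-j}$. So the event that $O_j\cap S^{B-j}=\emptyset$ and $x^{(B)}\in O$ has probability at most $\pi$. By a union bound, some draw satisfies (a) together with:

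**(b)** no $v^b$ lies in $S$;

**(c)** if a hole $O$ contains $x^{(B)}$, then $O_j$ meets $S^{B-j}$ for every $j<B$.

Fix such a draw. By (b), $h_S(x^{(j)})=B-j$.

We claim that no $g_r$ equals $h_S$ at two points $x^{(j)}$ and $x^{(j')}$ with $j<j'$. Otherwise $g_r(x^{(j')})<g_r(x^{(j)})$, so some term of $g_r$ with positive weight equals $1$ at $x^{(j)}$ and $0$ at $x^{(j')}$. One of its holes $O$ contains $x^{(j')}$, and by (a) it contains $x^{(B)}$. By (c), there is $u\in O_j\cap S^{B-j}$. By (a) again, the functions defining $O$ are nonpositive at $x^{(j)}$. Therefore

$$
x_\lambda\triangleq x^{(j)}+\lambda(0,u)\in O\qquad\text{for all }\lambda\in(0,1].
$$

For small $\lambda$ we have $x_\lambda\in V$, and every term that vanishes at $x^{(j)}$ also vanishes at $x_\lambda$. Thus $g_r(x_\lambda)<g_r(x^{(j)})=B-j$. But $h_S(x_\lambda)=B-j$, since $\lambda u\in S^{B-j}$. This contradicts $g_r\ge h_S$ on $V$ and proves the claim.

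The $B+1$ points of the chain therefore require $B+1$ different sums. It remains to show that a sum $g_r$ that is tight at $x^{(j)}$ has size at least $j$. If it had fewer than $j$ pieces, their linear parts would all vanish on a vector

$$
u=(\theta_1\delta v^1,\dots,\theta_j\delta^jv^j,0,\dots,0),\qquad\theta\ne0 .
$$

Scale $\theta$ so that $\|\theta\|_\infty=1$ and some $\theta_b=-1$. The point $x^{(j)}+u$ lies in $V$ by (a), and it has at least $B-j+1$ zero blocks. So $h_S\ge B-j+1$ there, while $g_r=B-j$. This contradiction gives $s'\ge\sum_{j=0}^Bj$. ∎

### 3.2 Two hard cones

The first cone below is a continuous version of the sink function of Chattopadhyay, Mande and Sherif [3]. The second is analyzed by a midpoint argument of the kind used in [9].

**Lemma 6.** Let $q\ge2$.

**(i)** There is a $(q2^{1-q},\,2^{1-q})$-hard cone whose indicator is a Heaviside sum with $2q+1$ terms and size $O(q^2)$.

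**(ii)** There is a $(0,B^{-q})$-hard cone whose indicator is a Heaviside sum with $2^q-1$ terms and size $O(q2^qB)$.

*Proof.* (i) The variables are $\tau$ and $\xi_{ab}$ for $1\le a<b\le q$. Write $\xi_{ba}=-\xi_{ab}$, and let

$$
\chi_a\triangleq\min_{b\ne a}\xi_{ab}-\tau,\qquad Q_a\triangleq\{\chi_a\ge0\},\qquad S\triangleq\{\tau\le0\}\cup\bigcup_{a=1}^qQ_a .
$$

The sets $Q_a$ are pairwise disjoint in the region $\tau>0$. Hence

$$
\mathbf 1_S=H(-\tau)+\sum_{a=1}^q\big[H(\chi_a)-H(\min(\chi_a,-\tau))\big].
$$

Under $\mu$, let the $\xi_{ab}$ with $a<b$ be independent standard normal variables, and let $\tau$ equal a constant $\tau_0>0$. Then $\mu(S)\le q2^{1-q}$.

Let $O$ be nonempty, open, convex and disjoint from $S^j$. For each $a$, separation gives a linear functional that is negative on $O$ and nonnegative on the convex cone $(Q_a)^j$. By Farkas' lemma it has the form

$$
\sum_{i=1}^j\sum_{b\ne a}\lambda^i_{ab}(\xi^i_{ab}-\tau^i),\qquad\lambda^i_{ab}\ge0,
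$$

where $i$ indexes the blocks. Normalize so that $\sum_{i,b}(\lambda^i_{ab})^2=1$.

Under $\mu^{\otimes j}$, the variables $G_a\triangleq\sum_{i,b}\lambda^i_{ab}\xi^i_{ab}$ are jointly Gaussian and standard normal. For $a\ne b$,

$$
\operatorname{Cov}(G_a,G_b)=-\sum_i\lambda^i_{ab}\lambda^i_{ba}\le0 .
$$

On $O$, the Cauchy–Schwarz inequality gives $G_a\le\tau_0\sqrt{Bq}$ for all $a$. Slepian's inequality [10] states that jointly Gaussian standard normal variables with nonpositive covariances satisfy $\mathbb P(G_1\le u,\dots,G_q\le u)\le\Phi(u)^q$, where $\Phi$ is the normal distribution function. Hence $\mu^{\otimes j}(O)\le\Phi(\tau_0\sqrt{Bq})^q$. This is at most $2^{1-q}$ for small $\tau_0$.

(ii) The variables are $\xi^1,\dots,\xi^q\in\mathbb R^B$, and $S\triangleq\bigcup_a\{\xi^a\ge0\}$. Inclusion–exclusion gives

$$
\mathbf 1_S=\sum_{\emptyset\ne T\subseteq\{1,\dots,q\}}(-1)^{|T|+1}H\Big(\min_{a\in T,\ 1\le i\le B}\xi^a_i\Big).
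$$

Let $\mu$ be uniform on the $B^q$ points in which each $\xi^a$ has one entry $-1$ and all other entries $+1$. None of these points lies in $S$, but the midpoint of any two distinct ones does.

Index the points by a cyclic group of order $B^q$, and partition the $j$-tuples into cosets of the diagonal subgroup. Two distinct tuples in one coset differ in every block, so their midpoint lies in $S^j$. A convex set disjoint from $S^j$ thus contains at most one of the $B^q$ tuples in each coset. ∎

### 3.3 Optimality of the reformulation

**Theorem 7.** Each part below asserts the existence of u.s.c. Heaviside sums with $m$ terms and size $s$, where $m$ is arbitrarily large, whose positive descriptions all have the stated property.

**(A)** There is a constant $c_0>0$ and there are sums for which $s'\ge c_0s^2/\log^4s$.

**(B)** For every $C\ge1$, there is $c_1>0$ and there are sums for which $R\le c_1m$ implies $s'>s^C$.

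**(C)** For every $B\ge1$, there is $c_2>0$ and there are sums for which $R\le B$ implies $s'\ge2^{c_2\sqrt s}$.

*Proof.* The terms in (7) may depend on $t$, so we first reduce to the setting of Lemma 5. For a $(\pi_0,\pi)$-hard cone $S$ and an integer $N$, let

$$
h(x,w)\triangleq h_S(x)+(B+2)\sum_{i=1}^N2^{i-1}H(w_i).
$$

We claim that every positive description of $h$ satisfies

$$
(s')^2<2^N\ \text{ and }\ B(\pi_0+s'\pi)<1\quad\Longrightarrow\quad R\ge B+1\ \text{ and }\ s'\ge\tfrac12B(B+1). \tag{8}
$$

The values of all terms in (7) are determined by the signs of at most $(s')^2$ affine functions $f_k+\hat f_\ell$. Each of these either does not involve $t$, or has exactly one zero on the $t$-axis. The $2^N$ intervals

$$
[(B+2)\nu,\ (B+2)\nu+B+1],\qquad\nu=0,\dots,2^N-1,
$$

are disjoint. So one of them, say $J=[t_0,t_0+B+1]$, contains none of these zeros. For $(x,w)$ in a small neighborhood of the origin, every $g_r(x,w,t)$ is then independent of $t\in J$.

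Consider points of this neighborhood at which the $H(w_i)$ are the binary digits of $t_0/(B+2)$. The system (7) holds at $t=h_S(x)+t_0$ and fails at every larger $t\in J$. Each constraint is affine in $t$ on $J$, so some constraint with $a_r<0$ is active at this value. After scaling all negative $a_r$ to $-1$, we obtain

$$
h_S(x)+t_0=\min_{r:\,a_r<0}\big[\ell_r(x,w)+g_r(x,w,t_0)\big].
$$

It follows that

$$
\Big|h_S(x)+t_0-\min_{r:\,a_r<0}g_r(x,w,t_0)\Big|\le\max_r|\ell_r(x,w)| .
$$

The left side takes finitely many values, and the right side tends to zero at the origin. Hence the left side vanishes in a smaller neighborhood. Fix a sufficiently small $w$ with the required digits. Then $h_S$ is, near $x=0$, a minimum of at most $R$ positive sums of total size at most $s'$. Lemma 5 now gives (8).

(A) Use Lemma 6(i) with $q=N=\lceil4\log_2B\rceil$, and let $B\to\infty$. Then $B\le s=O(B\log^2B)$. If $s'<B^2/2$, both hypotheses of (8) hold for large $B$, and its conclusion is a contradiction. Hence $s'\ge B^2/2\ge c_0s^2/\log^4s$.

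(B) Use Lemma 6(ii) with a fixed integer $q>2C+1$ and $N=\lceil2q\log_2B\rceil$, and let $B\to\infty$. For large $B$ we have $m\le2^qB$ and $s=O(B^2)$, so $s^C<B^{q-1}$. If $s'\le s^C$, then (8) applies and gives $R>B\ge2^{-q}m$. Take $c_1=2^{-q}$.

(C) Use Lemma 6(i) with $B$ fixed and $N=2q$, and let $q\to\infty$. Then $s=O(Bq^2)$. If $s'<2^{q-1}/B-q$, then (8) gives $R>B$. Thus $R\le B$ implies $s'\ge2^{q-1}/B-q$, which is at least $2^{c_2\sqrt s}$ for large $q$. ∎

With $B=1$, part (C) shows that rewriting a u.s.c. objective as a single positive sum can require size $2^{\Omega(\sqrt s)}$. The minimum in Corollary 4 is therefore essential.

When $\Delta\ne\emptyset$, one might hope to describe the closure of $X$ instead. This is unlikely to be possible in the original variables, even with mixed signs.

**Proposition 8.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are sets, each defined in a cube by one Heaviside constraint, whose closures have no description of polynomial bit length by constraints of the form in (2).

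*Proof.* Let $\mathcal C$ be the set of all three-literal clauses on $N$ Boolean variables. Represent the literals by the functions $\pm v_i$ of $v\in[-1,1]^N$. For $u\in[-1,1]^{\mathcal C}$, let $\chi_C(u,v)$ be the maximum of $-u_C$ and the three literals of $C$. Define $X$ by

$$
\sum_{C\in\mathcal C}H(\chi_C(u,v))-\sum_{i=1}^NH(-|v_i|)\ge|\mathcal C| .
$$

Membership means that every $v_i$ is nonzero and that the signs of $v$ satisfy each clause with $u_C>0$. For $u\in\{-1,1\}^{\mathcal C}$, it follows that $(u,0)\in\operatorname{cl}X$ if and only if the clauses with $u_C=1$ are simultaneously satisfiable. Evaluating a short description of $\operatorname{cl}X$ would thus decide 3-SAT with polynomial advice. ∎

## 4 Extension: Boolean Formulas and Semialgebraic Inner Functions

The construction does not depend on the Heaviside terms being combined affinely. Let $F$ be a Boolean formula or circuit of size $T$ in $z_1,\dots,z_m$, and put

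$$
X_F\triangleq\{x\in P:F(z(x))=1\}.
$$

This covers, for instance, the products of open and closed Heaviside functions in the multiplicative model of [13]. At the cost of doubling $T$, we may assume that negations occur only at the inputs. Let $F^+(\alpha,\beta)$ be obtained by substituting $\alpha_j$ for $z_j$ and $\beta_j$ for $\neg z_j$.

We use the Łojasiewicz inequality in the following form [2, Corollary 2.6.7]. If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^p\le C|f|$ for some integer $p\ge1$ and some $C>0$.

**Theorem 9.** Let $P$ be compact and semialgebraic, let the $\phi_j$ be continuous and semialgebraic, and suppose that $X_F$ is closed. Keep $\alpha_{rj}$ as in (3), and redefine $\beta_{rj}\triangleq H(\kappa\phi_r^{\,p}-\phi_j)$. There is an odd $p\ge1$ such that, for all sufficiently small $\kappa>0$, the set $X_F$ is defined in $P$ by

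$$
\bigwedge_{r=0}^m\Big[\,z_r\ \vee\ \bigvee_{j=1}^m(\alpha_{rj}\wedge\beta_{rj})\ \vee\ F^+(\alpha_r,\beta_r)\Big]. \tag{9}
$$

This description has $O(m(T+m))$ tests and connectives, uses only weak inequalities, and contains no negations. If $P$ is a polytope and the $\phi_j$ are piecewise affine, one may take $p=1$.

*Proof.* Let $M\ge1$ bound every $|\phi_j|$ on $P$, and write $y_j^+=\max(y_j,0)$. For each $w\in\{0,1\}^m$ with $F(w)=0$, define

$$
f_w\triangleq\sum_{j:\,w_j=1}y_j^+,\qquad g_w\triangleq\min\big(\{1\}\cup\{y_j^+:w_j=0\}\big).
$$

A point with $f_w=0$ and $g_w>0$ has pattern $w$, so it is not in $X_F$. The Łojasiewicz inequality therefore applies on the compact set $X_F$. Since $g_w\le1$, one odd exponent and one constant serve all such $w$:

$$
g_w^{\,p}\le Cf_w\quad\text{on }X_F. \tag{10}
$$

In the piecewise affine case, $X_F$ is a finite union of polytopes on which $f_w$ and $g_w$ are affine. Checking their vertices gives (10) with $p=1$.

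Choose $\kappa$ with $\kappa M^{p-1}<\frac12$ and $Cm\kappa<(2M)^{-p}$. As in Lemma 1(i), the first two alternatives in the $r$th bracket of (9) both fail exactly when $y_r>0$ and none of $y_1,\dots,y_m$ lies in $[\kappa y_r^{\,p},y_r/2]$. In that case $\beta_{rj}=1-\alpha_{rj}$ for all $j$, and the bracket equals $F(\alpha_r)$.

Let $x\in P\setminus X_F$, and choose $r$ with the smallest positive $y_r(x)$. The first two alternatives fail and $\alpha_r(x)=z(x)$. Hence (9) is false at $x$.

Let $x\in X_F$, and suppose that the $r$th bracket is false. Then $y_r(x)>0$, and $w=\alpha_r(x)$ satisfies $F(w)=0$. Moreover,

$$
f_w(x)\le m\kappa\,y_r(x)^p,\qquad g_w(x)\ge\min\{1,y_r(x)/2\}\ge\frac{y_r(x)}{2M}.
$$

By (10), $(2M)^{-p}\le Cm\kappa$, contrary to the choice of $\kappa$. ∎

If the $\phi_j$ are polynomials, so are the new inner functions, although their degrees may be large.

New inner functions cannot be avoided. Take $\phi_j(x)=x_j$ on a cube, so that $X_F$ is closed whenever $F$ is monotone. A negation-free description using only the tests $H(\pm x_j)$ restricts on $\{-1,0\}^m$ to a monotone circuit for $F$. By [12], such a circuit may be exponentially larger than $F$.

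## 5 Summary

The negative weights of an A-HSCOP can be removed exactly if and only if its feasible set is closed and its objective is u.s.c. on that set. Tolerances proportional to the inner functions achieve this in quadratic size, with $m+1$ copies of each constraint. For other A-HSCOPs, the same construction confines the error to an arbitrarily small neighborhood of the defect set. The size is optimal up to logarithmic factors, and the number of copies is optimal in order among reformulations of polynomial size.

These are results about representation, and we make no claim about solver performance. In particular, the guaranteed value of $\bar\kappa$ can be exponentially small. It remains open whether such small coefficients can be avoided, and whether the continuous term in (5) can always be dropped when $A_{i\bullet}\ne0$.
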